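# How Caution Is Learned: The Belief of a Bayesian ReLU Network in Novel States

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that plan robustly against neural reward models have been observed to act cautiously in novel states without being told which actions are safe. We prove that this happens, by determining the posterior of an overparameterized one-hidden-layer ReLU network on all states at once. Suppose that familiar states $x\in\mathbb R^d$ are Gaussian, that the rewards $r(x)$ of $m$ actions come from a smaller nondegenerate network, and that novel states carry features $u$ never seen in training. After a number of examples polynomial in the dimension and both widths, the posterior under ordinary Gaussian weight priors is close to the law of $r(x+Gu)$, for an explicit random matrix $G$. The network therefore treats a novel feature as an unknown combination of familiar ones, and $k$-of-$N$ robust optimization guards against the unfavorable combinations. The result holds for up to $d^{(1-\eta)d/m}$ examples, for any fixed $\eta>0$. This endpoint is sharp: with more data, uncertainty returns even to an action whose reward has never varied.

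## 1 Introduction

A central difficulty in deploying a learned agent is that it will meet things it has never seen. Consider a warehouse robot that finds liquid on the floor for the first time. Noticing that the situation is new is only half of its problem. It must also work out that stopping is safer than turning sharply, although it has tried neither action on a wet floor.

Mohammedalamen et al. (2025) showed experimentally that an agent can solve both halves without task-specific safety information. They trained an ensemble of reward networks as an approximate posterior and optimized the $k$-of-$N$ robustness measure of Chen and Bowling (2012) against it. Their agents asked for help on unfamiliar images and slowed down near unfamiliar obstacles. Their theorems show that the optimizer is robust to whatever belief it receives. They leave open why a generic neural belief should make the *right* actions look safe.

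We answer this question for the exact posterior of a ReLU network with one hidden layer. Our contributions are the following.

1. We prove that after polynomially many examples, the posterior assigns exactly one hidden unit to each true feature and silences all other units (Theorem 1).
2. We derive the resulting belief on every state, familiar or novel. It is the law of $r(x+Gu)$ (Theorem 2). To our knowledge, such descriptions were previously available only for linear networks and in infinite-width limits.
3. We identify the objective that $k$-of-$N$ policies optimize in any novel MDP, and prove that they learn to ask for help (Theorem 3).
4. We show that too little data and too much data both defeat the mechanism, and we locate the second transition at $d^{(1+o(1))d/m}$ examples (Theorem 4). Neither the infinite-width limit nor the infinite-data limit reveals how caution is learned.

Section 2 gives an example, Section 3 describes the setting, and Section 4 states the results. Sections 5 and 6 discuss limitations and impact. Appendix A covers related work, and Appendix B contains the proofs.

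## 2 A Motivating Example

Consider a stylized version of the "ask for help" task of Mohammedalamen et al. A familiar state is a vector $x\in\mathbb R^d$. Action $a\in\{1,\dots,10\}$ pays $\max(x_a,0)$, and action eleven, *help*, always pays $1/4$. At deployment, some input coordinates that were zero throughout training become active. We would like a sufficiently robust agent to choose help.

Robustness alone does not achieve this. An infinitely wide Bayesian network is a Gaussian process with independent outputs (Neal, 1996). Its belief at the novel state is $\mathcal N(\bar r,\varsigma^2I)$, where $\varsigma>0$ does not depend on the observed rewards. The $k$-of-$N$ value of an action distribution $p$ is then $p\cdot\bar r-\omega_{k,N}\varsigma|p|$, where $|p|$ is the Euclidean norm and $\omega_{k,N}\to\infty$ with $N$. The most robust agent acts uniformly at random.

A finite network could do better, but it has many ways to fit the data. A spare hidden unit can be inactive on the familiar states, duplicate another unit, cancel another unit, or have negligible outgoing weights. All four fit equally well. In the first three, a novel input can break the arrangement and alter the predicted reward for help. Whether the agent learns caution depends on which arrangement carries the posterior mass.

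## 3 Learning a Belief

**Familiar and Novel States.** A state is a pair $(x,u)\in\mathbb R^d\times\mathbb R^{d'}$, and it is *familiar* if $u=0$. There are $m\le d$ actions. Write $\tilde x=(x,1)$, and write $\sigma_z(x)=(z\cdot\tilde x)_+$ for $z$ in the unit sphere $S^d\subset\mathbb R^{d+1}$. The familiar reward vector is
$$r(x)=b^*+\sum_{i=1}^h c_i^*\sigma_{z_i^*}(x),\qquad z_i^*=(w_i^*,\beta_i^*),\quad c_i^*\in\mathbb R^m\setminus\{0\}.$$
We assume that $h\ge1$, that $|\beta_i^*|\le|w_i^*|$, and that the matrix $W^*$ with rows $w_i^*$ has rank $h$. The agent observes $r(x_1),\dots,r(x_n)$ at independent states $x_l\sim\mathcal N(0,I_d)$. No reward is defined for novel states.

**Inference.** The agent uses a network of any width $H\ge h$,
$$f(x,u)=b+\sum_{j=1}^H o_j\,(w_j\cdot x+\xi_j\cdot u+\beta_j)_+ .$$
Under the prior, all weights are independent. The entries of $w_j,\xi_j,\beta_j$ are standard normal, $o_j\sim\mathcal N(0,s^2I_m)$, and the output bias $b$ has a flat prior. The belief $\mathcal R_n$ is the posterior law of $f$ under the likelihood $\exp(-\frac12\sum_l|f(x_l,0)-r(x_l)|^2)$. Other first-layer or likelihood variances reduce to this case by rescaling $s$ and the rewards. The prior treats all actions alike and does not know $h$.

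Throughout, $M\ge2$ is an upper bound on
$$H,\quad d,\quad d',\quad s,\quad 1/s,\quad |b^*|,\quad |c_i^*|,\quad 1/|c_i^*|,\quad 1/\sigma_{\min}(W^*).$$
We compare reward functions on all states through
$$\|f\|_{\rm all}=\sup_{x,u}\frac{|f(x,u)|}{1+|x|+|u|},$$
and we compare beliefs through the corresponding Wasserstein distance $\mathcal W_2$.

**Robust Optimization.** A novel MDP is any finite discounted MDP whose states are pairs $(x,u)$. Let $V(\pi;f)$ be the normalized expected return of policy $\pi$ when action $a$ pays $f_a(x,u)$. The $k$-of-$N$ value $U_{k,N}(\pi;\mathcal R)$ is the expected average of the $k$ smallest of $V(\pi;f_1),\dots,V(\pi;f_N)$, where the $f_j$ are independent draws from $\mathcal R$.

## 4 How Caution Is Learned

Put $R_j=|(w_j,\beta_j)|$. We call $z_j=(w_j,\beta_j)/R_j$ the *position* of unit $j$ and $c_j=R_jo_j$ its *coefficient*. Then
$$f(x,u)=b+\sum_j c_j\,(z_j\cdot\tilde x+\xi_j\cdot u/R_j)_+ . \tag{1}$$
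Our first result settles the competition described in Section 2.

**Theorem 1.** *For every $m$ and $\eta\in(0,1)$ there is a constant $C$ with the following property. If $M^C\le n\le d^{(1-\eta)d/m}$, then with probability at least $1-1/n$ over the data, the posterior gives probability at least $1-n^{-\eta/3}$ to networks that satisfy, after relabeling their units,*
$$|c_i-c_i^*|,\ |z_i-z_i^*|\le n^{-1/3}\quad(i\le h),\qquad\qquad |c_j|\le n^{-1/3}\quad(j>h). \tag{2}$$

The exponent $C$ does not depend on $d$, $h$ or $H$.

To describe the belief, draw $\xi_1,\dots,\xi_h\sim\mathcal N(0,I_{d'})$ and $R_1,\dots,R_h>0$ independently, where $R_i$ has density proportional to
$$R^{d-m}\exp\Big(-\frac{R^2}{2}-\frac{|c|^2}{2s^2R^2}\Big) \tag{3}$$
with $c=c_i^*$. Let $\Xi$ have rows $\xi_i/R_i$, and let $G=(W^*)^\dagger\,\Xi$, where $\dagger$ denotes the pseudoinverse. Define $\mathcal R_*$ to be the law of the function
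$$(x,u)\mapsto r(x+Gu).$$
Our main result is that the agent acquires this belief.

**Theorem 2.** *For every $m$ and $\eta\in(0,1)$ there is a constant $C$ such that, for all $\varepsilon\in(0,1)$,*
$$(M/\varepsilon)^C\le n\le d^{(1-\eta)d/m}\quad\Longrightarrow\quad \mathbb E\,\mathcal W_2(\mathcal R_n,\mathcal R_*)^2\le\varepsilon^2 .$$

Under $\mathcal R_*$, every reward vector imagined for a novel state is the reward vector of some familiar state. Every relation among the rewards that holds at all familiar states therefore carries over. An action with constant reward stays certain, and an action that always beats another still does. Moreover, one matrix $G$ serves all states, so each sampled model interprets a novel feature consistently along a trajectory.

These facts determine the agent's behavior.

**Theorem 3.** *Consider any novel MDP whose states satisfy $1+|x|+|u|\le\varrho$, and fix $k$.*

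1. *For every policy $\pi$ and every $N\ge k$,*
$$|U_{k,N}(\pi;\mathcal R_n)-U_{k,N}(\pi;\mathcal R_*)|\le\varepsilon_N:=\varrho\sqrt{N/k}\;\mathcal W_2(\mathcal R_n,\mathcal R_*).$$
2. *As $N\to\infty$, the value $U_{k,N}(\pi;\mathcal R_*)$ decreases to*
$$\inf_{G_0\in\mathbb R^{d\times d'}}V\big(\pi;\,r(x+G_0u)\big).$$
3. *Suppose that a help action has constant familiar reward, and that every mixture of the other actions pays less than help at some familiar state. Suppose that the MDP has a single state, with $u\ne0$. Then there are $N_0$ and $\Delta>0$, independent of the data, such that for $N\ge N_0$ every $\varepsilon'$-optimal policy for $U_{k,N}(\cdot\,;\mathcal R_n)$ chooses help with probability at least $1-(\varepsilon'+2\varepsilon_N)/\Delta$.*

Thus a very robust agent maximizes its return under the worst linear reading of novel features as familiar ones, although nobody specified that uncertainty set. On familiar states, $\mathcal R_*$ is certain of $r$, so the same agent acts nearly optimally there. Part 3 covers the example of Section 2.

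Finally, we ask how caution depends on the amount of data. For a unit vector $u$, let $f^\infty(u)=\lim_{L\to\infty}f(x,Lu)/L$ be the predicted reward per unit of novelty, far from the familiar states. Each of its coordinates has prior variance $Hs^2/2$. For an action with constant reward, Theorem 2 bounds the expected posterior variance by $\varepsilon^2$.

**Theorem 4.** *There are numbers $\rho_n\in[0,1]$ such that every action $a$, including one with constant reward, satisfies*
$$\mathbb E\operatorname{Var}_{\mathcal R_n}f_a^\infty(u)\ge\tfrac13Hs^2(1-\rho_n).$$
*They obey $\rho_n\le n/H$. For $n\ge M$, with $C$ depending only on $m$, they also obey*
$$\frac1{\log n}\sum_{l=1}^n\frac{\rho_l}{l}\ \le\ \frac{(d+1)\log\big(C(d+\log n)\big)}{m\log n}+C\,\frac{hd+\sum_i|c_i^*|/s}{H}. \tag{4}$$

The first bound shows that with at most $H/2$ examples, the agent is certain of no action, however simple its task.

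The second shows that the upper endpoint in Theorem 2 is sharp. Let $d\to\infty$ with $M=d^{O(1)}$, and take $H$ large enough that the last term of (4) vanishes. The usual scaling $s^2=1/(Hd)$ permits this. For $n=\lceil d^{\alpha d/m}\rceil$ with $\alpha>1$, the right side of (4) tends to $1/\alpha$. Sample sizes below $2^{\sqrt d}$ carry a vanishing share of the weights $1/l$. Hence at some sample size between $2^{\sqrt d}$ and $n$, the help action has regained a constant fraction of its prior variance.

## 5 Conclusions and Future Work

A generic Bayesian network can learn which actions are cautious. It silences its spare units, and the remaining units translate novelty into the features that mattered during training.

The analysis has several limits. It concerns the exact posterior, which ensembles trained by gradient descent only approximate. It assumes one hidden layer, Gaussian familiar states, deterministic rewards and linearly independent true features. The exponent $C$ is not optimized, and the late failure in Theorem 4 is proved only on a logarithmic average over sample sizes. Extensions to deeper networks, noisy rewards and gradient training are open.

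## 6 Broader Impact

The theorems also identify what learned caution misses. If an action was harmless in every familiar state, the agent becomes confident that it is harmless everywhere, and no fixed choice of $k$ and $N$ changes this. Hazards with no familiar counterpart require other safeguards.

## A Related Work

Earlier **guarantees of caution** supply the agent with a designated fallback, such as a mentor (Cohen and Hutter, 2020) or abstention (Goldwasser et al., 2020). Kang et al. (2024) obtain caution from the tendency of a single trained network to revert to a constant prediction. Mohammedalamen et al. (2025) explain their driving results by noting that some ensemble members extend the cost of familiar collisions to novel ones. Theorem 2 is a precise form of that intuition.

On **Bayesian networks under distribution shift**, the closest work is that of Izmailov et al. (2021). They show that weights attached to unseen features keep their prior, a fact we use. The effect of those weights on predictions depends on the posterior of the rest of the network, which Theorem 1 supplies. Li and Sompolinsky (2021) and Hanin and Zlokapa (2023) derive label-dependent uncertainty for linear networks. Kristiadi et al. (2020) study Gaussian posterior approximations far from the data.

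Among studies of **overparameterized posteriors**, Rousseau and Mengersen (2011) prove that overfitted mixtures can asymptotically empty their extra components. Theorem 1 is an analogue for ReLU networks at polynomial sample sizes. Buzaglo et al. (2024) show that random interpolators of a narrow teacher generalize in distribution. Kobialka et al. (2026) and Rügamer (2026) study configurations in which several units share a feature. In our regime, those configurations have vanishing mass. Singular learning theory treats the limit of infinite data (Watanabe, 2009). The use of inactive units in Lemma 2 follows Nagayasu and Watanabe (2023).

The test function in Lemma 4 combines two ideas from **network identification**: oscillating ridge functions (Candès, 1999) and reading off units from Gaussian moments (for example, Awasthi et al., 2021).

## B Proofs

### B.1 The prior and the evidence

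Let $\mathbb E_n$ denote the sample average, and let $X=\max_l|\tilde x_l|$. Write $\|g\|_n$ for the empirical $L^2$ distance from $g$ to the constant functions, and $\|g\|_{n,\rm aff}$ for its distance to the affine functions. Write $\|g\|_P$ and $\|g\|_{P,\rm aff}$ for the same distances under $\mathcal N(0,I_d)$. For $\theta=(c_j,z_j)_{j\le H}$, put
$$g_\theta=\sum_{j\le H}c_j\sigma_{z_j}-\sum_{i\le h}c_i^*\sigma_{z_i^*}.$$
Integrating out $b$ shows that the posterior of $\theta$ is $\mu/Z$, where $\mu$ has density $e^{-n\|g_\theta\|_n^2/2}$ with respect to the prior and $Z$ is its total mass. Given $\theta$, the variables $R_j,\xi_j$ keep their prior conditional laws, and $b\sim\mathcal N(b^*-\mathbb E_ng_\theta,\,I/n)$.

Under the prior, $z_j$ is uniform on $S^d$ and independent of $(c_j,R_j)$. Define $\operatorname{dist}(z,z')=\min_\pm|z\pm z'|$. For $y\le1$, the set $\{z':\operatorname{dist}(z,z')\le y\}$ has uniform measure at most $y^d$. The cap $\{z':|z-z'|\le y\}$ has measure at least $(y/3)^{d+1}$.

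**Lemma 1.** *Let $\nu=d+1-m$. The prior density $\varpi$ of $c_j$ is maximal at $0$, with $\varpi(0)\ge(2\pi s^2(d+1))^{-m/2}$. Its logarithm is $1/s$-Lipschitz, and*
$$\varpi(c)\le\varpi(0)\,e^{1-|c|/s}(1+|c|/s)^{d/2}.$$
*Given $c_j=c$, the variable $R_j$ has law (3), which stochastically dominates $\chi_\nu$. The laws (3) for $c$ and $c'$ are within $|c-c'|/s$ in total variation.*

*Proof.* We have $R_j\sim\chi_{d+1}$ and $c_j\mid R_j\sim\mathcal N(0,s^2R_j^2I)$. This gives (3) and, by Jensen's inequality, the bound on $\varpi(0)$. It also gives $\varpi(c)=\varpi(0)F(|c|/s)$, where $F(y)=\mathbb Ee^{-y^2/(2S^2)}$ and $S\sim\chi_\nu$.

In terms of modified Bessel functions, $F(y)\propto y^{\nu/2}K_{\nu/2}(y)$. Hence $F'/F=-K_{\nu/2-1}/K_{\nu/2}$, which lies in $[-1,0]$ because $K_a$ increases with $|a|$. For $q\in[0,1)$, the inequality $y^2/(2S^2)+q^2S^2/2\ge qy$ gives $F(y)\le e^{-qy}(1-q^2)^{-\nu/2}$. Taking $q=y/(1+y)$ proves the displayed bound.

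Finally, (3) is the law $\chi_\nu$ reweighted by an increasing function, which gives domination. For $y=|c|/s\le y'=|c'|/s$, the density for $c$ divided by that for $c'$ is at least $F(y')/F(y)\ge e^{-(y'-y)}$. This gives the total variation bound. ∎

**Lemma 2.** *For every sample, with $C$ depending only on $m$,*
$$-\log Z\le H(d+1)\log(6X)+\sum_i|c_i^*|/s+Chd\log(nMX).$$

*Proof.* Restrict each $z_j$ with $j>h$ to the cap of radius $1/(2X)$ around $(0,\dots,0,-1)$. These units vanish on the sample. For $i\le h$, restrict $c_i$ and $z_i$ to lie within $1/(2\sqrt nM^2X)$ of $c_i^*$ and $z_i^*$. On this set, $n\|g_\theta\|_n^2\le1$. Its prior mass is bounded below by Lemma 1 and the cap estimate. ∎

Let $Q$ be the sum of squares of all entries of $w_j,\beta_j,\xi_j,o_j/s$, over all $j$. The posterior density of these weights relative to their prior is at most $1/Z$. Therefore
$$\mathbb E_{\rm post}\,e^{Q/4}\le 2^{H(d+d'+m+1)/2}/Z,\qquad \mathbb E_{\rm post}\,e^{n\|g_\theta\|_n^2/2}=1/Z. \tag{5}$$

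### B.2 Isolating a unit

If Theorem 1 were false, there would be a sequence of counterexamples with $m,\eta$ fixed and $\log n/\log M\to\infty$. The same holds for Theorem 2 after replacing $M$ by $M/\varepsilon$. In Sections B.2–B.4 we therefore work along a sequence with
$$M=n^{o(1)},\qquad n\le d^{(1-\eta)d/m},\qquad n,d\to\infty,$$
and prove the conclusions for all sufficiently late members. Every $o(\cdot)$ term is deterministic and uniform over the networks considered.

Suppose $X\le\sqrt d+\log n$. By Lemma 2, (5) and Markov's inequality, there is $B=n^{o(1)}$, with $B\ge M$, such that
$$\Omega=\Big\{\theta:\ \max_j|c_j|\le B,\ \ \|g_\theta\|_n\le B/\sqrt n\Big\}$$
has posterior probability at least $1-2/n$. Call a sum $\sum_jc_j\sigma_{z_j}$ *moderate* if it has at most $2H$ terms and every $|c_j|\le2B$.

**Lemma 3.** *With probability at least $1-1/n$, all of the following hold.*

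1. *$X\le\sqrt d+\log n$.*
2. *$\mathbb E_n\mathbf 1\{|z_i^*\cdot\tilde x|\le y\}\le2y+n^{-1/2}\log n$ for all $i$ and all $y>0$.*
3. *Every moderate $g$ satisfies $\|g\|_P\le2\|g\|_n+n^{-1/2+o(1)}$ and $\|g\|_{P,\rm aff}\le2\|g\|_{n,\rm aff}+n^{-1/2+o(1)}$.*

*Proof.* Gaussian concentration gives part 1 and $\mathbb E_n\tilde x\tilde x^\top\succeq I/2$. The Dvoretzky–Kiefer–Wolfowitz inequality gives part 2. Each of these fails with probability $o(1/n)$.

On these events, the best empirical constant or affine fit to a moderate function has coefficients $n^{o(1)}$. An affine function is a sum of $2d+2$ units. It thus suffices to compare the ordinary $L^2$ norms of sums of $n^{o(1)}$ units with coefficients $n^{o(1)}$.

A net of mesh $1/n$ in their parameters has $\exp(n^{o(1)})$ elements, and approximates each such function pointwise within $n^{-1+o(1)}|\tilde x|$. For $g$ in the net, put $q=|g|^2\mathbf 1\{|\tilde x|\le\sqrt d+\log n\}$. Then $q\le q_{\max}=n^{o(1)}$ and $\mathbb E|g|^2\le\mathbb Eq+1/n$. The Chernoff bound gives
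$$\mathbb P(\mathbb E_nq\le\mathbb Eq/2)\le\exp\big(-n\,\mathbb Eq/(8q_{\max})\big).$$
Take a union bound over the net elements for which $\mathbb Eq$ exceeds a suitable $n^{-1+o(1)}$. With probability $1-o(1/n)$, this yields $\mathbb E|g|^2\le2\mathbb E_n|g|^2+n^{-1+o(1)}$ throughout the net. Part 3 follows. ∎

Until the end of Section B.3, fix a sample satisfying Lemma 3. Set
$$\tau=n^{-1/20},\qquad \delta=n^{-1/(200m)},\qquad L=\log n,\qquad t_n=\sqrt{L/\log L}.$$
For $z=(w,\beta)$, write $v=w/|w|$ and $t=-\beta/|w|$, so that $\sigma_z$ bends along the hyperplane $v\cdot x=t$. We ignore the null set $w=0$. Call $z$ *far* if $|t|>t_n$.

For a uniform $z$, averaging the bound $\mathbb P(|\beta|>y)\le e^{-y^2/2}$ over a Gaussian $w$ gives
$$\mathbb P(z\text{ is far})\le(1+t_n^2)^{-d/2}\le n^{-m/2-\eta/2+o(1)}. \tag{6}$$
For the second inequality, note that $(\log L)/L$ is decreasing and $L\le(1-\eta)(d/m)\log d$. Hence eventually $d(\log L)/L\ge m/(1-\eta)\ge m+\eta$.

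**Lemma 4.** *Let $g=\sum_jc_j\sigma_{z_j}$ be moderate, with $\|g\|_{n,\rm aff}\le n^{-1/2+o(1)}$. Let $z$ not be far, and let $\tau/2\le\lambda\le\delta$. Call a term nearby if $\operatorname{dist}(z_j,z)<\lambda$. The following hold with $e(\lambda)=n^{-1/2+o(1)}\lambda^{-3}$.*

*(a) If the only nearby term is $c\sigma_z$, then $|c|\le e(\lambda)$.*

*(b) Suppose $|t|\le2$ and the nearby terms are $c\sigma_z$ and $-c'\sigma_{z'}$, with $|c|\ge n^{-o(1)}$. Then $\operatorname{dist}(z,z')+|c-c'|\le e(\lambda)$.*

*(c) Suppose $|t|\le2$ and $c\sigma_z$ is a term. Then the other nearby terms satisfy $\sum|c_j|\ge(1-O(\lambda))|c|-e(\lambda)$.*

*Proof.* Let $\varphi$ and $\varphi_d$ be the standard normal densities on $\mathbb R$ and $\mathbb R^d$. Put $\ell=\lambda/(4L)$ and
$$\chi(y)=\cos\Big(\frac{L(y-t)}{\ell}\Big)e^{-(y-t)^2/(2\ell^2)},\qquad \phi(x)=\frac{\chi(v\cdot x)\,\varphi_d(x)}{\varphi(t)}.$$
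Our test function is $\Phi=\partial_v\big(\nabla\phi,\,-\operatorname{div}(x\phi)\big)$, with values in $\mathbb R^{d+1}$. Two integrations by parts show that it annihilates affine functions. For a position $z'$ with parameters $(v',t')$, they also give
$$\int\sigma_{z'}\Phi\,dx=\kappa(z')\,z',\qquad \kappa(z')=\rho\,\frac{\varphi(t')}{\varphi(t)}\,\mathbb E\,\chi\big(\rho t'+\sqrt{1-\rho^2}\,Y\big),$$
where $\rho=v\cdot v'$ and $Y\sim\mathcal N(0,1)$. The function $\kappa$ is odd, and $\kappa(z)=1$.

Since $z$ is not far, $1/\varphi(t)=n^{o(1)}$. Hence $\Phi/\varphi_d$ has Gaussian $L^2$ norm at most $n^{o(1)}\lambda^{-2}$.

Put $p=(\rho t'-t)/\ell$ and $q^2=(1-\rho^2)/\ell^2$. A Gaussian integral gives
$$\Big|\mathbb E\,\chi\big(\rho t'+\sqrt{1-\rho^2}\,Y\big)\Big|\le\exp\Big(-\frac{p^2+L^2q^2}{2(1+q^2)}\Big).$$
This is at most $e^{-L^2/4}$ unless $q^2<1$ and $|p|<L$. In that case, choose the sign of $z'$ so that $\rho>0$. Then $|v-v'|\le\sqrt2\,\ell$ and $|t-t'|\le3L\ell$. The map $(v,t)\mapsto z$ is 1-Lipschitz, so $\operatorname{dist}(z,z')<\lambda$. Terms that are not nearby therefore contribute at most $1/n$ in total. The Cauchy–Schwarz inequality and Lemma 3 give
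$$\Big\|\sum_{j\text{ nearby}}\kappa(z_j)\,c_jz_j^\top\Big\|_F\le n^{-1/2+o(1)}\lambda^{-2}. \tag{7}$$
This proves (a).

If $|t|\le2$ and $|z-z'|<\lambda$, the formula for $\kappa$ gives
$$|\kappa(z')|\le1+O(\lambda),\qquad |\kappa(z')-1|\le n^{o(1)}|z-z'|/\lambda .$$
The first bound and (7) prove (c).

For (b), choose the sign of $z'$ so that $|z-z'|<\lambda$, which leaves $\kappa(z')z'$ unchanged. Multiplying the matrix in (7) on the right by the projection orthogonal to $z'$ gives $|z-z'|\le n^{-1/2+o(1)}\lambda^{-2}$. Multiplying it by $z'$ and using the second bound gives $|c-c'|\le n^{-1/2+o(1)}\lambda^{-3}$. ∎

### B.3 Proof of Theorem 1

A direct estimate of the posterior mass would lose a factor for every unit, which would require $n$ exponential in $H$. We avoid this by making the well-behaved units contribute the same Gaussian integral to both sides of a comparison.

**Step 1: Leaders.** Let $\theta\in\Omega$. By Lemma 4(c) at $z_i^*$, some unit within distance less than $\tau$ of $z_i^*$ has $|c_j|\ge|c_i^*|/(2H)$. Call such a unit a *leader* for $i$. The true positions are at least $1/M$ apart, so different $i$ have different leaders.

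Let $\Omega_1\subset\Omega$ be the set on which unit $i$ is a leader for $i$, for every $i\le h$. Let $\mathcal G$ be the set on which (2) holds without relabeling. The $H!/(H-h)!$ relabelings of $\Omega_1$ cover $\Omega$, and the corresponding relabelings of $\mathcal G$ are disjoint. By symmetry, it suffices to prove
$$\mu(\Omega_1\setminus\mathcal G)\le n^{-\eta/2+o(1)}\mu(\mathcal G). \tag{8}$$

**Step 2: Types.** On $\Omega_1$, call units $1,\dots,h$ the leaders and the others *spare*. The *gap* of a spare unit that is not far is its distance to the nearest true position, far unit, or spare unit of smaller index. Such a unit is

- *tight* if its gap is at most $\tau$;
- *crowded* if its gap lies in $(\tau,\delta]$;
- *free* otherwise.

Leader $i$ is *contested* if a spare unit lies within $\tau$ of $z_i^*$. That spare unit is tight, so there are no more contested leaders than tight units.

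By Lemma 4(b), an uncontested leader lies within $e(\tau)=n^{-0.35+o(1)}$ of either $(c_i^*,z_i^*)$ or $(c_i^*,-z_i^*)$. In the second case, call it *flipped*. The *type* of $\theta$ records which units are far, tight, crowded, free, contested and flipped.

Suppose there are no tight units. Lemma 4(a) with $\lambda=\tau/2$ then gives $|c_j|\le n^{-0.35+o(1)}$ for every spare unit that is not far. In particular, a network with no tight, far or flipped units lies in $\mathcal G$. Let $g_{\rm far}$ be the sum of the far units. Since $\sigma_{-z}-\sigma_z=-z\cdot\tilde x$ and $\|g_\theta\|_P\le n^{-1/2+o(1)}$, the absence of tight units also implies
$$\big\|\mathbb E[g_{\rm far}(x)x^\top]-\Lambda\big\|_F\le n^{-1/3},\qquad\text{where }\Lambda=\sum_{i\text{ flipped}}c_i^*w_i^{*\top}. \tag{9}$$
If any leader is flipped, then $\|\Lambda\|_F\ge M^{-2}$.

**Step 3: Linear coordinates.** Fix a type, and fix the positions of its free units. These positions are not far, and they are more than $\delta$ from one another and from the true positions. Split the remaining coordinates into two groups.

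- The vector $\psi$ contains the coefficients of the free units. For each uncontested leader it also contains $c_i-c_i^*$ and the vector $y_i\perp z_i^*$ defined by $\pm z_i=y_i+\sqrt{1-|y_i|^2}\,z_i^*$, with the minus sign for a flipped leader.
- The vector $\zeta$ contains the coefficients and positions of all other units.

Write $g_\theta=g_\psi+g_\zeta$, placing each true unit with its leader. Define the linear map
$$A\psi=\sum_{j\text{ free}}c_j\sigma_{z_j}+\sum_{i\text{ uncontested}}\Big[(c_i-c_i^*)\sigma_{z_i^*}+c_i^*\,\mathbf 1\{z_i^*\cdot\tilde x>0\}\;y_i\cdot\tilde x\Big].$$
Suppose that the leader coordinates of $\psi$ have norm at most $n^{-0.34}$, as they do on $\Omega_1$. Without flips,
$$\|g_\psi-A\psi\|_n\le n^{-0.51+o(1)}. \tag{10}$$
Indeed, the error is $n^{-0.68+o(1)}$ at sample points where no leader changes its activation. At the other points it is $n^{-0.34+o(1)}$, and by Lemma 3 they form a fraction $n^{-0.34+o(1)}$ of the sample. With flips, (10) holds in $\|\cdot\|_{n,\rm aff}$.

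We claim that every $\psi$ satisfies
$$n^{-o(1)}\delta^3|\psi|\le\|A\psi\|_{n,\rm aff}\le\|A\psi\|_n\le n^{o(1)}|\psi|. \tag{11}$$
Only the first inequality needs proof. Suppose $|\psi|\le n^{-0.34}$ and $\|A\psi\|_{n,\rm aff}\le n^{-1/2}$. By (10), parts (a) and (b) of Lemma 4 apply to $g_\psi$ with $\lambda=\delta/2$. They give $|\psi|\le n^{-1/2+o(1)}\delta^{-3}$. This bound is strictly below $n^{-0.34}$, so rescaling $\psi$ removes the assumption on $|\psi|$. The claim follows.

Let $\mathcal I=\int e^{-n\|A\psi\|_n^2/2}d\psi$, and define $\mathcal I_{\rm aff}$ likewise with $\|\cdot\|_{n,\rm aff}$. The two quadratic forms differ by a positive semidefinite form of rank at most $md$. Comparing determinants with (11) gives
$$\mathcal I_{\rm aff}\le\delta^{-3md}n^{o(d)}\,\mathcal I=n^{0.015d+o(d)}\,\mathcal I. \tag{12}$$

We measure $\psi$ and the coefficients in $\zeta$ by Lebesgue measure, and the positions in $\zeta$ by the uniform probability measure. Let $P_*$ be $\varpi(0)^{H-h}\prod_i\varpi(c_i^*)$, divided by the area of $S^d$ once for each uncontested leader.

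**Step 4: An upper bound for the type.** We first bound the prior density. For an uncontested leader, use the Lipschitz bound of Lemma 1. For a contested leader, group it with the spare units within $\tau$ of $z_i^*$. By Lemma 4(c), this group has $\sum|c_j|\ge|c_i^*|-n^{-1/20+o(1)}$. If it has $q$ members, Lemma 1 bounds its joint density by
$$n^{o(d)q}\,\varpi(0)^q\,e^{-|c_i^*|/s}\le n^{o(d)q}\,\varpi(0)^{q-1}\varpi(c_i^*).$$
For every other unit, use $\varpi\le\varpi(0)$. The total density is at most $2P_*$, times a factor $n^{o(d)}$ for each tight unit.

Next we integrate over $\psi$. On $\Omega_1$ and without flips, (10) gives
$$n\|g_\theta\|_n^2\ge n\|A\psi+g_\zeta\|_n^2-o(1).$$
Completing the square bounds the integral of the likelihood over $\psi$ by $2\mathcal I$, whatever $\zeta$ is. With flips, the same argument gives $2\mathcal I_{\rm aff}$.

It remains to bound the measure of the possible values of $\zeta$. Each coefficient ranges over a ball of volume $n^{o(1)}$. Take two networks of this type with the fixed free positions that also agree on all far, tight and crowded units. Their difference contains only free units and leaders. Apply Lemma 4(b) to it at a contested leader, with $\lambda=\delta/2$. This shows that, given those spare units, the position of each contested leader is confined to a set of measure at most $n^{-d/2+o(d)}\delta^{-3d}$.

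Now integrate the positions of the tight and crowded units in decreasing order of index. Each contributes at most $H\tau^d$ or $H\delta^d$, respectively. Finally, each far position contributes at most the bound (6).

If there are flips but no tight units, (9) gives a further factor $n^{-d/4}$. To see this, rotate the first $d$ coordinates of all far positions by a common uniformly random rotation. This preserves their measure and rotates each row of $\mathbb E[g_{\rm far}x^\top]$. Some row of $\Lambda$ has length at least $n^{-o(1)}$. So (9) holds for at most a fraction $(n^{-1/3+o(1)})^{d-1}\le n^{-d/4}$ of the rotations.

**Step 5: A lower bound for $\mathcal G$.** Keep the same free positions and the same split of coordinates, now without flips. Choose $y=n^{-1/2-o(1)}$ small enough that the following restrictions imply $n\|g_\zeta\|_n^2\le1$:

- the spare units in $\zeta$ have arbitrary positions and $|c_j|\le y$;
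- the leaders in $\zeta$ have coefficients and positions within $y$ of their true values.

Each such spare unit contributes measure $n^{-m/2-o(1)}$, and each such leader contributes at least $n^{-d/2-o(d)}$.

Restrict $\psi$ to $\mathcal E=\{n\|A\psi\|_n^2\le2\dim\psi\}$. By Markov's inequality, $\mathcal E$ carries at least half of $\mathcal I$. By (11), $|\psi|\le n^{-0.34}$ on $\mathcal E$. Hence these networks lie in $\mathcal G$, satisfy (10), and have prior density at least $P_*/2$. Since $\mathcal E$ is symmetric, pairing $\psi$ with $-\psi$ gives
$$\int_{\mathcal E}e^{-n\|A\psi+g_\zeta\|_n^2/2}\,d\psi\ \ge\ e^{-1/2}\,\mathcal I/2 .$$
By (10), replacing the integrand by the true likelihood changes it by a factor $1+o(1)$.

**Step 6: Summing over types.** The factor $P_*\mathcal I$ is common to Steps 4 and 5, and the ratio of the other factors does not depend on the free positions. Integrating over those positions gives
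$$\frac{\mu(\text{type})}{\mu(\mathcal G)}\le O(1)\;\Gamma\;p_1^{\#\rm far}\,p_2^{\#\rm crowded}\,p_3^{\#\rm tight},$$
where
$$p_1=n^{-\eta/2+o(1)},\qquad p_2=\delta^dn^{o(d)},\qquad p_3=(\tau\delta^{-3})^dn^{o(d)}\le n^{-0.035d+o(d)}.$$
Here we charged each contested leader to a tight unit and used $n^m=n^{o(d)}$. Without flips, $\Gamma=1$. With flips, $\Gamma\le n^{0.015d+o(d)}$ by (12). With flips but no tight units, $\Gamma\le n^{-d/5}$.

There are at most $3^h\le3^d=n^{o(d)}$ classifications of the leaders, and $(1+p_1+p_2+p_3)^H=1+o(1)$. Summing over the types that meet $\Omega_1\setminus\mathcal G$, we find:

- types with a tight unit contribute at most $n^{-0.02d+o(d)}$;
- types with a flip but no tight unit contribute at most $n^{-d/5+o(d)}$;
- the remaining types have a far unit and no contested or flipped leaders, and contribute $O(Hp_1)$.

This proves (8), and hence Theorem 1. ∎

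### B.4 Proof of Theorem 2

Since $W^*G=\Xi$, a draw from $\mathcal R_*$ has the form
$$\bar f(x,u)=b^*+\sum_{i\le h}c_i^*\,(z_i^*\cdot\tilde x+\xi_i\cdot u/\bar R_i)_+,$$
where $\bar R_i$ has law (3) with $c=c_i^*$. We couple $\bar f$ with a posterior draw $f$, conditionally on the data and $\theta$.

If Lemma 3 and (2) hold, relabel the units, use the same $\xi_i$ in both functions, and couple $R_i$ with $\bar R_i$ maximally. Otherwise, draw $\bar f$ independently. Call the coupling successful if the first case occurs and $R_i=\bar R_i$ for all $i\le h$. By Theorem 1 and Lemma 1, it fails with probability at most $n^{-\eta/3+o(1)}$.

On success, (1) and (2) give
$$\|f-\bar f\|_{\rm all}\le|b-b^*|+n^{-1/3+o(1)}\Big(1+\sum_j|\xi_j|/R_j\Big).$$
Here $b-b^*$ is conditionally Gaussian, with mean of norm at most $n^{-1/3+o(1)}$ and covariance $I/n$. Domination of $\chi_\nu$ gives $\mathbb E[R_j^{-4}\mid\theta]\le1$. The successful event therefore contributes at most $n^{-2/3+o(1)}$ to $\mathbb E\|f-\bar f\|_{\rm all}^2$.

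For the failure event, note that $\|f-b\|_{\rm all}\le sQ/2$, and that the conditional mean of $b$ has norm at most $M+X(sQ+M^2)$. Lemma 2, (5) and the Gaussian tail of $X$ then give $\mathbb E\|f\|_{\rm all}^4\le n^{o(1)}$. Likewise $\mathbb E\|\bar f\|_{\rm all}^4\le n^{o(1)}$. By the Cauchy–Schwarz inequality, failure contributes at most $n^{-\eta/6+o(1)}$.

The total is eventually below $\varepsilon^2=n^{-o(1)}$. ∎

### B.5 Proof of Theorem 3

A normalized return is an average of rewards, so $|V(\pi;f)-V(\pi;f')|\le\varrho\|f-f'\|_{\rm all}$. The average of the $k$ smallest coordinates of a vector is a minimum of linear functions of norm $k^{-1/2}$, so it is $k^{-1/2}$-Lipschitz. Applying both facts to $N$ independent copies of any coupling proves part 1.

The average of the $k$ smallest of $N$ independent returns decreases almost surely to the essential infimum of the return. Its expectation has the same limit by monotone convergence. The return is continuous in $\Xi$, which has full support, and $W^*G_0$ ranges over all $h\times d'$ matrices. This proves part 2.

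For part 3, let $b_0$ be the reward for help. Since $u\ne0$, the point $x+G_0u$ ranges over $\mathbb R^d$. By part 2, every mixture $p$ of the other actions satisfies $U_{k,N}(p;\mathcal R_*)<b_0$ for large $N$. These values are continuous in $p$ and decreasing in $N$. By compactness, there are $N_0$ and $\Delta>0$ such that they are all at most $b_0-\Delta$ for $N\ge N_0$.

Under $\mathcal R_*$, help pays exactly $b_0$. A policy that declines help with probability $y$ therefore has value at most $b_0-y\Delta$. By part 1, an $\varepsilon'$-optimal policy for $\mathcal R_n$ has value at least $b_0-\varepsilon'-2\varepsilon_N$ under $\mathcal R_*$. Comparing the two bounds finishes the proof. ∎

### B.6 Proof of Theorem 4

Condition on the data and on all $(w_j,\beta_j)$. Let $\Sigma$ be $n$ times the empirical covariance matrix of the $H$ hidden activations. For each action $a$, the outgoing weights $(o_{j,a})_{j\le H}$ are Gaussian with covariance $s^2(I+s^2\Sigma)^{-1}$. The trace of this covariance is $s^2(H-D_n)$, where
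$$D_n=\operatorname{tr}\big[s^2\Sigma(I+s^2\Sigma)^{-1}\big]\le\operatorname{rank}\Sigma\le\min(H,n-1).$$
Define $\rho_n=\mathbb ED_n/H$, averaging over the data and the posterior. Then $\rho_n\in[0,1]$ and $\rho_n\le n/H$.

We have $f_a^\infty(u)=\sum_jo_{j,a}(\xi_j\cdot u)_+$. Under the posterior, the variables $(\xi_j\cdot u)_+$ are independent of one another and of the outgoing weights. Each has variance $\frac12-\frac1{2\pi}\ge\frac13$. Conditioning on the outgoing weights gives
$$\mathbb E\operatorname{Var}_{\mathcal R_n}f_a^\infty(u)\ge\tfrac13\,\mathbb E\sum_jo_{j,a}^2\ge\tfrac13Hs^2(1-\rho_n).$$

To prove (4), let $Z_l$ be the integral of the likelihood of the first $l$ examples against the prior, with measure $(2\pi)^{-m/2}db$ on the bias. Then $Z_1=1$ and $Z_n=n^{-m/2}Z$. For $l\ge2$, Jensen's inequality gives
$$\log\frac{Z_{l-1}}{Z_l}=\log\mathbb E_{\mathcal R_l}\,e^{|f(x_l,0)-r(x_l)|^2/2}\ge\tfrac12\,\mathbb E_{\mathcal R_l}|f(x_l,0)-r(x_l)|^2 .$$
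By exchangeability, the expectation of the right side is $1/(2l)$ times the expected total squared training error. That error is at least its centered version. Given the hidden weights, the variance of the outgoing weights alone contributes $mD_l$ to the expectation of the centered error. Summing over $l$ gives
$$\frac{mH}{2}\sum_{l=1}^n\frac{\rho_l}{l}\le-\mathbb E\log Z_n=\frac m2\log n-\mathbb E\log Z.$$
Now apply Lemma 2, using $\mathbb E\log X\le\frac12\log\mathbb EX^2\le\frac12\log\big(C(d+\log n)\big)$ and $n\ge M$. Dividing by $(mH/2)\log n$ gives (4). ∎
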